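\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Cor}[Th]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bG}{\bm G}
\newcommand{\bN}{\bm N}
\newcommand{\bGa}{\bm \Gamma}
\newcommand{\bXi}{\bm \Xi}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\tr}{\mathrm{tr}}

\title{Dual bounds at polynomial level for semidefinite programming approaches to mutually unbiased bases}
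\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It is not known whether $d+1$ mutually unbiased bases (MUBs) can exist in $\CC^d$ when $d$ is not a prime power. Several convergent hierarchies of semidefinite programs could in principle exclude them. We prove that, for all large $d$, these hierarchies do not improve on the Welch bound within their first $d^{1/120}$ levels. This holds for positive definite kernels of unrestricted degree on sets of lines, for sum-of-squares proofs, and for the tracial non-commutative hierarchy. The first two statements also hold over $\RR$, including in dimensions where at most two MUBs exist. Our dual certificate is a consistent family of probability distributions on small sets of vectors that obey the design identities of a complete set of MUBs exactly. Its positivity follows from an estimate on correlations across cuts.
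\end{abstract}

\tableofcontents

\section{Introduction}

Mutually unbiased bases give optimal measurements in quantum state tomography, and they are extremal objects in the theory of codes and designs \cite{WF,CCKS}. We consider them over $\KK=\CC$ and over $\KK=\RR$.

\begin{Def}
A collection of orthonormal bases of $\KK^d$ is \emph{mutually unbiased} if $|\langle \bz,\bz'\rangle|^2=1/d$ whenever $\bz$ and $\bz'$ come from different bases.
\end{Def}

\noindent
There can be at most $d+1$ such bases in $\CC^d$. This \emph{Welch bound} is attained when $d$ is a prime power \cite{WF}, and it is not known to be attained for any other $d>1$.

Convex relaxation is the main general strategy that has been proposed for proving non-existence. Kolountzakis, Matolcsi, and Weiner \cite{KMW} suggested using positive definite functions on the unitary group. Bandeira, Doppelbauer, and Kunisky \cite{BDK} began the study of the dual side of this strategy. They showed that polynomials of degree at most 6 do not suffice when $d=6$, and conjectured that the method never improves on the Welch bound. They also asked for dual bounds in the other frameworks in which the problem has been relaxed, among them non-commutative sum-of-squares optimization.

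Some of those frameworks are convergent hierarchies, so the question is how many levels they need. It has gained interest now that the case $d=6$ has been settled by computer, in part with certificates of low order \cite{OAI1,OAI2,YLLD}. In this paper we show that in large dimension the number of levels must be at least a fixed power of $d$.

\subsection{Complete sets of MUBs and design identities}

Put $\kappa=1$ if $\KK=\CC$. Put $\kappa=1/2$ if $\KK=\RR$, and in that case assume throughout that $d$ is even. The Welch bound allows at most
\[ m:=\kappa d+1 \]
bases, and a set of $m$ MUBs is called \emph{complete}. We label its vectors by $\Omega:=[m]\times[d]$, and call the first coordinate of a label its \emph{color}. We identify a color with the set of its $d$ labels.

Let $\mathcal P_r$ be the space of homogeneous polynomials of degree $2r$ in $\bz\in\KK^d$ and $\overline{\bz}$ that are unchanged when $\bz$ is multiplied by a unit scalar. Write $\int P$ for the mean of $P$ over the unit sphere. An orthonormal basis is a projective 1-design, and a complete set of MUBs is a projective 2-design \cite{DGS,KR}. Thus a complete set satisfies
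\begin{equation}\label{eq:design}
\sum_{u\in\alpha}P(\bz_u)=d\int P\quad(P\in\mathcal P_1,\ \alpha\text{ a color}),\qquad
\sum_{u\in\Omega}P(\bz_u)=md\int P\quad(P\in\mathcal P_2).
\end{equation}
These identities are the equality conditions of the Welch bound. A dual certificate has to satisfy them exactly, which is the main difficulty in constructing one.

\subsection{Upper bounds from positive definite kernels}

The method of positive definite functions was extended to many points by de Laat and Vallentin \cite{dLV}. Let $I_t$ be the space of sets of at most $t$ lines in $\KK^d$, any two of which are orthogonal or unbiased. The $t$th level of their hierarchy is
\begin{equation}\label{eq:las}
\las_t(\KK^d):=\left\{\begin{array}{ll}
\text{infimum of} & K(\emptyset,\emptyset)\\[0.4em]
\text{subject to} & K \text{ a continuous positive definite kernel on } I_t,\\[0.4em]
& \sum_{J\cup J'=S}K(J,J')\le-\mathbf 1\{|S|=1\}\ \text{ for all } \emptyset\ne S\in I_{2t}
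\end{array}\right\}.
\end{equation}
It bounds the size of any set of pairwise orthogonal or unbiased lines. It may use every geometric constraint on $2t$ lines, and the kernel need not be a polynomial.

The first level gives the Welch bound $\las_1\le md$. Indeed, with $s=|\langle\bz,\bz'\rangle|^2$, the choice $K(\emptyset,\emptyset)=md$, $K(\emptyset,\{\bz\})=-1$, and $K(\{\bz\},\{\bz'\})=s(ds-1)/(d-1)$ is feasible by \cite{DGS}. The values are non-increasing in $t$, and they reach the true maximum number of lines by $t=md$ \cite[Theorems 1 and 2]{dLV}.

\subsection{Main result}

\begin{Th}\label{th:main}
There is a constant $d_0$ such that the following hold for all $d\ge d_0$ and $1\le t\le d^{1/120}$.
\begin{enumerate}
\item Positive definite kernels give exactly the Welch bound: $\las_t(\KK^d)=md$.
\item The equations defining $m$ MUBs in $\KK^d$ have no sum-of-squares refutation of degree at most $2t$. The variables may be the entries of the vectors or of their rank-one projections, and \eqref{eq:design} may be included among the equations.
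\item For $\KK=\CC$, the tracial relaxation $\mathrm{sdp}(d,d+1,t)$ of Gribling and Polak \cite[Section 3.1]{GP} is feasible.
\end{enumerate}
\end{Th}

\noindent
Over $\CC$, the theorem concerns objects whose non-existence is only conjectured. Over $\RR$ it yields unconditional gaps.

\begin{Cor}\label{cor:real}
Let $d\ge d_0$ be even and let $1\le t\le d^{1/120}$. If $d$ is not a square, then at most $2d$ lines in $\RR^d$ are pairwise orthogonal or unbiased, while $\las_t(\RR^d)=d(d+2)/2$. Moreover, sum-of-squares proofs of degree $t$ cannot refute the existence of a real Hadamard matrix of order $d$, even if $d\equiv2\pmod4$.
\end{Cor}

\noindent
For non-square even $d$, the number of levels needed for \eqref{eq:las} to converge over $\RR$ is therefore $d^{\Theta(1)}$.

We have not optimized the exponent or computed $d_0$, and we obtain nothing in small dimensions. We also do not address the conjecture of \cite{BDK} on the unitary group. That program involves two entire bases at once, so it is not formally comparable with \eqref{eq:las} for $t<d$.

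\subsection{Related work}

\subsubsection{Relaxations of the MUB problem}

Besides \cite{KMW}, the proposed relaxations include Matolcsi's linear program on the torus \cite{Mat}, commutative polynomial optimization \cite{BW}, and non-commutative polynomial optimization \cite{NPA,GP}. The dual bounds that we know of in the literature all concern constant degree. Gribling and Polak \cite{GP} found numerically that their relaxation for seven bases in $\CC^6$ is feasible at level $5.5$. Sarkar \cite{Sar}, answering a question from \cite{R101}, showed that degree 4 in vector coordinates refutes no number of bases. His certificate consists of independent random bases, and it no longer works at degree 4 in projection coordinates.

\subsubsection{Lower bounds for sum-of-squares}

Treating a size parameter as an indeterminate in order to write down symmetric pseudomoments goes back to Grigoriev \cite{Gri}, and was systematized by Potechin \cite{Pot}. In lower bounds for the Sherrington--Kirkpatrick model, exact constraints force a kernel in the moment matrix. This is handled by eliminating special shapes in \cite{GJJPR}, and by harmonic projection in \cite{Kun}. Our reduction to harmonic families is in the same spirit, and extends the decomposition of Hoeffding \cite{Hoe}. Our consistency proof checks overlapping reductions, as in the diamond lemma \cite{Ber}. The main new step is the estimate across cuts in Proposition~\ref{prop:cut}. It concerns logarithms of local densities, as a cluster expansion does, and it takes the place of an analysis of graph matrices.

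\subsection{Organization}

Section~\ref{sec:duals} defines dual certificates and deduces the results above from their existence. Section~\ref{sec:formal} constructs our certificate as a formal power series. Section~\ref{sec:cut} proves convergence and the estimate across cuts. Section~\ref{sec:positive} proves positivity, using two lemmas of representation theory from Appendix~\ref{app:frames}.

\subsection{Notation}

Inner products are conjugate-linear in the first argument. The group of linear isometries of a space $V$ is $U(V)$, over either field. Vectors and matrices are in boldface, and $\bz_S=(\bz_u)_{u\in S}$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. We always take $d$ sufficiently large, and from Section~\ref{sec:cut} onward we put
\begin{equation}\label{eq:param}
t=\lfloor d^{1/120}\rfloor,\qquad k=2t,\qquad \delta=d^{-1/2},\qquad \varepsilon=k^{-10},\qquad \lambda=\varepsilon/\delta .
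\end{equation}

\section{Duals of the hierarchies}\label{sec:duals}

For $S\subseteq\Omega$, let $\mathcal X_S$ be the set of tuples $\bz_S$ of unit vectors in which vectors of equal color are orthogonal and vectors of different colors are unbiased.

\begin{Def}[Dual certificate]
A \emph{dual certificate of order $t$} is a family of probability measures $\nu_S$ on $\mathcal X_S$, for $|S|\le2t$, with the following properties.
\begin{enumerate}
\item[(C1)] If $T\subseteq S$, then $\nu_T$ is the marginal of $\nu_S$. We may therefore write $\EE$ for the expectation of a function of at most $2t$ vectors.
\item[(C2)] If $|T|<2t$, then \eqref{eq:design} holds with each $P(\bz_u)$ replaced by $\EE[P(\bz_u)\mid\bz_T]$.
\item[(C3)] For every family $f=(f_S)_{|S|\le t}$ with $f_S\in L^2(\nu_S)$,
\[ \sB(f,f):=\sum_{S,S'}\EE\big[\overline{f_S}\,f_{S'}\big]\ge0. \]
\end{enumerate}
\end{Def}

\begin{Th}\label{th:cert}
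For all sufficiently large $d$, there is a dual certificate of order $\lfloor d^{1/120}\rfloor$.
\end{Th}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A certificate restricts to one of any smaller order. Let $K$ be feasible in \eqref{eq:las}. By Mercer's theorem it is a uniform limit of sums of positive kernels of rank one. Hence (C3) gives $\sum_{S,S'}\EE K(\bz_S,\bz_{S'})\ge0$, where a tuple stands for the set of lines it spans. Distinct labels give distinct lines. Grouping the terms by $S\cup S'$ therefore bounds this sum above by $K(\emptyset,\emptyset)-md$. This proves the first claim.

Extend $\EE$ linearly to polynomials of degree at most $2t$. It is nonnegative on squares by (C3). It annihilates multiples of the defining equations because $\nu_S$ is supported on $\mathcal X_S$, and multiples of \eqref{eq:design} by (C2). Applying it to a refutation would give $-1\ge0$. This proves the second claim.

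The program in the third claim asks for a real tracial functional $L$ on non-commutative polynomials of degree at most $2t$ in variables $X_u$. It must be nonnegative on Hermitian squares and have $L(X_u)=1$. It must also vanish on the truncated ideal generated by the relations $\sum_{u\in\alpha}X_u=1$ and by certain relations that the matrices $\bz_u\bz_u^*$ satisfy identically on $\mathcal X_S$. Take
\[ L(X_{u_1}\cdots X_{u_j})=\mathrm{Re}\,\EE\,\tr(\bz_{u_1}\bz_{u_1}^*\cdots\bz_{u_j}\bz_{u_j}^*). \]
The relations $\sum_{u\in\alpha}X_u=1$ are respected by (C2). Positivity follows by applying (C3) to each matrix entry of a polynomial of degree at most $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
The upper bound is the classical eigenvalue argument of Neumann \cite{LS}. The Gram matrix of $n>d$ such lines is $\bm I+\bm A/\sqrt d$ with $\bm A$ an integer matrix, so $-\sqrt d$ is an eigenvalue of $\bm A$ of multiplicity at least $n-d$. Its conjugate $\sqrt d$ has the same multiplicity, whence $n\le2d$.

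For the last statement, substitute $H_{ij}=\sqrt d\,\langle\bz_{(1,i)},\bz_{(2,j)}\rangle$ in a refutation. Then $H_{ij}^2=1$ identically, orthogonality of rows and columns is respected by (C2), and a monomial of degree $j$ involves at most $2j$ vectors.
\end{proof}

\section{The formal dual certificate}\label{sec:formal}

\subsection{Patterns, graphs, and sum rules}

A \emph{pattern} is a finite set of vertices partitioned into colors. Its \emph{grade} is the pair (number of vertices, number of colors), and grades are ordered lexicographically. To vertices $u,v$ of different colors we attach a phase $\Phi_{uv}$, a unit scalar of $\KK$, with $\Phi_{vu}=\overline{\Phi_{uv}}$. With $x$ standing for $d^{-1/2}$, the Gram matrix is
\[ G_{uv}=x\,\Phi_{uv}\ \text{ for different colors},\qquad G_{uv}=\mathbf 1\{u=v\}\ \text{ for equal colors}. \]

We view a monomial $\gamma$ in the phases, after all cancellations, as a graph. It is a directed multigraph without opposite edges if $\KK=\CC$, and a simple graph if $\KK=\RR$. It is \emph{balanced at $u$} if it is invariant under a change of phase of $\bz_u$, and \emph{balanced} if this holds at every vertex. Its \emph{degree} $\deg_u\gamma$ is \emph{half} the number of edges at $u$, which is an integer if $\gamma$ is balanced at $u$.

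\begin{Def}[Low vertex]
Let $r_S(u)=2$ if $u$ is the only vertex of its color in $S$, and let $r_S(u)=1$ otherwise. The vertex $u$ is \emph{low} for $\gamma$ in $S$ if $\deg_u\gamma\le r_S(u)$.
\end{Def}

We seek a density $\rho_S$ for the phases on $S$, relative to independent uniform phases, that depends only on the pattern. Write $L_S(f)$ for the constant term of $f\rho_S$ as a function of the phases. A \emph{form of degree $r\le2$ over $T$} is an expression
\[ P(u)=\prod_{i=1}^rG_{a_iu}G_{ub_i}\qquad\text{with \emph{endpoints} }a_i,b_i\in T. \]
Its \emph{contraction} $P^\flat$ is $d$ if $r=0$, and $G_{a_1b_1}$ if $r=1$. If $r=2$, it is
\[ P^\flat=\kappa\big(G_{a_1b_1}G_{a_2b_2}+G_{a_1b_2}G_{a_2b_1}+\mathbf 1\{\KK=\RR\}\,G_{a_1a_2}G_{b_1b_2}\big). \]
Thus $P^\flat$ equals $d\int P$ for $r\le1$ and $md\int P$ for $r=2$. The \emph{sum rules} are the equations
\begin{equation}\label{eq:rules}
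\sum_{u}L_{T\cup\{u\}}\big(g\,P(u)\big)=L_T(g\,P^\flat),
\end{equation}
for all monomials $g$ on $T$. Here $u$ ranges over any one color $\alpha$ if $r\le1$, and over $\Omega$ if $r=2$. The rules with $r=0$ say that the densities have consistent marginals.

Suppose $T$ has $c$ colors, and has $n_\alpha$ vertices of color $\alpha$. Then $d-n_\alpha$ labels $u$ give a new vertex of color $\alpha$, and $(m-c)d$ labels give a vertex of a new color. So \eqref{eq:rules} is a relation among finitely many patterns, with multiplicities that are polynomials in $d$. In the rest of this section we treat $x$ as an indeterminate and put $d=x^{-2}$ in these multiplicities. Iterated sums may still be interchanged, since this amounts to polynomial identities that hold for all large even $d$.

\subsection{General construction}

The sum rules determine the moment of any graph with a low vertex from moments on earlier patterns. For instance, a triangle must have moment $x$. For graphs without a low vertex we have a choice, and we set their coefficients in $\log\rho_S$ to zero.

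\begin{Prop}\label{prop:formal}
There is a unique family of formal power series $W_S=O(x)$, compatible with isomorphisms of patterns and with $W_\emptyset=0$, such that:
\begin{enumerate}
\item the coefficient of each power of $x$ in $W_S$ is a finite rational combination of balanced monomials that have a low vertex in $S$;
\item the series $\rho_S=\exp W_S$ satisfy all of the sum rules.
\end{enumerate}
\end{Prop}

\begin{proof}
We use induction on the grade. Every sum rule contains one pattern of highest grade, its \emph{top pattern}. Suppose the series have been constructed, and the rules hold, in all grades below that of $S$. Rules in which $gP(u)$ is unbalanced read $0=0$ and can be ignored.

\emph{Prescribed moments.} Let $\gamma$ be balanced, with a low vertex $u$ of degree $r$. Write $\gamma=x^{-2r}gP(u)$, where $P$ collects the edges at $u$. The corresponding rule over $S\setminus\{u\}$ has top pattern $S$, and it prescribes a value $\Lambda_u(\gamma)$ for $L_S(\gamma)$.

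We claim that this value is the same for any other low vertex $v$. Put $T=S\setminus\{u,v\}$, and write $x^e\gamma=gP(u,v)$, where $P$ is the product of the Gram entries for the $e$ edges at $u$ or $v$. Regard $L_S(\gamma)$ as an unknown, and sum $L_{T\cup\{u,v\}}(gP(u,v))$ with $u$ and $v$ each running over the range of its own rule.

For fixed $v$, the sum over $u$ is the left side of a sum rule. If $v$ falls in $T$, or acquires a color coincidence that it did not have in $S$, that rule has a top pattern of lower grade and so holds. Otherwise it is the rule that defines $\Lambda_u(\gamma)$. Since $\gamma$ has no canceling pair of edges between $u$ and $v$, contracting at $u$ leaves a combination of forms in $v$ of unchanged degree. These can be summed over $v$ by induction. The double sum is therefore
\[ n\,x^e\big(L_S(\gamma)-\Lambda_u(\gamma)\big)+L_T(gP^{\flat\flat}), \]
where $n$ is the non-zero polynomial in $d$ that counts the placements of $(u,v)$ giving the pattern $S$. The double contraction $P^{\flat\flat}$ is a sum over pairings at both vertices, and does not depend on their order. Summing in the other order now gives $\Lambda_u(\gamma)=\Lambda_v(\gamma)$. Call this value $\Lambda(\gamma)$.

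\emph{Solving for $W_S$.} Let $P$ be the form obtained from $\gamma$ at a low vertex of degree $r\ge1$. It has no canceling pair, so every term of its rule other than the top term is $O(x)$. The top term is $L_S(\gamma)$ times a unit in the power series ring. Together with induction for $r=0$, this gives $\Lambda(\gamma)=\mathbf 1\{\gamma=1\}+O(x)$. There are finitely many forms over each $S\setminus\{u\}$, so by induction each power of $x$ occurs in $\Lambda(\gamma)$ for only finitely many $\gamma$.

The coefficient of $x^j$ in $\exp W_S$ equals that in $W_S$ plus a polynomial in earlier coefficients. Hence the equations $L_S(\gamma)=\Lambda(\gamma)$ determine a unique $W_S$ of the required kind, one order at a time.

\emph{The remaining rules.} We must still check the rules with top pattern $S$ in which $P(u)$ vanishes or contains a canceling pair on that pattern. There are three cases. If $r=1$ and an endpoint has color $\alpha$, the rule holds identically. If $P(u)=G_{su}G_{us}$ with $s\notin\alpha$, then $P(u)=1/d$ throughout $\alpha$, and the rule follows from the one with $r=0$. Finally, let $P(u)=G_{su}G_{us}G_{au}G_{ub}$. By the rules with $r=1$, each color other than that of $s$ contributes $G_{ab}/d$. The color of $s$ contributes $G_{as}G_{sb}$. The total is
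\[ \frac{m-1}{d}\,G_{ab}+G_{as}G_{sb}=\kappa G_{ab}+G_{as}G_{sb}=P^\flat. \qedhere \]
\end{proof}

\noindent
Conjugating all phases preserves the sum rules. By uniqueness it fixes $W_S$, so $W_S$ is real wherever it converges absolutely at a real value of $x$.

\section{Convergence and correlations across cuts}\label{sec:cut}

\subsection{Weighted norms}

We now fix the parameters \eqref{eq:param}, keep $x$ as an indeterminate, and consider patterns on subsets of $[k]$. For a cut $[k]=X\sqcup Y$, let $e_X(\gamma)$ be the number of edges of $\gamma$ that do \emph{not} cross the cut. For a series $f=\sum f_{\gamma,j}\,x^j\gamma$, put
\[ \|f\|_X:=\sum_{\gamma,j}|f_{\gamma,j}|\,\delta^j\,\lambda^{e_X(\gamma)}. \]
For a finite \emph{family} of series, we use the same notation with $|f_{\gamma,j}|$ replaced by its maximum over the family. The norm of a family of products is at most the product of the norms of the two families. An off-diagonal Gram entry has norm at most $\delta$ if it crosses the cut, and at most $\varepsilon$ otherwise.

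\begin{Prop}\label{prop:cut}
For every cut, the family $\psi_S:=W_S-W_{S\cap X}-W_{S\cap Y}$, indexed by all patterns on subsets of $[k]$, satisfies $\|\psi\|_X\le k^{-2}$.
\end{Prop}

\noindent
In other words, in any interaction between the two sides, each edge that stays on one side costs a factor $\lambda^{-1}$, which is nearly $d^{-1/2}$.

Put $\eta=k^{-2}$. We prove the bound for all cuts at once, with the norms truncated after $x^n$, by induction on $n$. The case $n=0$ is trivial. The hypothesis for order $n-1$ will be applied only to factors that are multiplied by another series divisible by $x$. We therefore suppress the truncation in the notation. All estimates below are for families indexed by the pattern.

\subsection{Conditional moments of one vertex}

Fix a cut and a vertex $u$, where by symmetry we may take $u\in X$. We consider patterns $S\ni u$, treating the two values of $r:=r_S(u)$ separately. Put $T=S\setminus\{u\}$ and $T'=T\cap X$, and define
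\[ \rho:=\frac{\rho_S}{\rho_T},\qquad \rho':=\frac{\rho_{T'\cup\{u\}}}{\rho_{T'}},\qquad Q:=\frac{\rho}{\rho'}=\exp(\psi_S-\psi_T). \]
The hypothesis, for the cut with one side $\{u\}$ and for the given cut, yields
\begin{equation}\label{eq:hyp}
\|\rho-1\|_{\{u\}},\ \ \|\rho'-1\|_{\{u\}},\ \ \|Q-1\|_X\ \le\ 3\eta .
\end{equation}
Let $Ef$ and $E'f$ be the constant terms of $f\rho$ and $f\rho'$ with respect to all of the phases at $u$. Thus $Ef=E'[Qf]$. Since \eqref{eq:rules} holds for every $g$, the sum rules also hold for these conditional expectations. We write $E_\alpha,E'_\alpha,Q_\alpha$ for the same objects when $u$ is recolored with a color $\alpha$ of $T$.

We approximate $Q$ by an explicit series $Q_0$. If $r=1$, take $Q_0=1$. If $r=2$, define for $y\in T\cap Y$ and $w\in T'$ the regression coefficients $\beta_{yw}=(\bG_{y,T'}\bG_{T'}^{-1})_w$. Expanding the inverse as a geometric series, we have
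\begin{equation}\label{eq:beta}
\sum_w\beta_{yw}G_{ws}=G_{ys}\quad(s\in T'),\qquad\qquad \sum_w\|\beta_{yw}\|_X=O(k\delta).
\end{equation}
Put $Q_0=\sum_q\overline q\,q^\sharp$, where $q$ runs over the distinct monomials in the edges between $u$ and $T\cap Y$, and
\[ 1^\sharp=1,\qquad \Phi_{yu}^\sharp=\sum_w\beta_{yw}\Phi_{wu},\qquad \Phi_{uy}^\sharp=\overline{\Phi_{yu}^\sharp},\qquad(\Phi_{yu}\Phi_{uy'})^\sharp=G_{yy'}\quad(y\ne y'). \]
All other $q^\sharp$ are zero. In both cases $\|Q_0-1\|_X=O(k^2\varepsilon)$.

\begin{Lemma}\label{lem:res}
Let $p$ be a monomial in the edges at $u$ that is balanced at $u$, has degree at most $r$ there, and has $i$ edges to $Y$. Then
\[ \|Ep-E'[Q_0p]\|_X\le Ck^2\varepsilon\,\lambda^{i-2r}. \]
\end{Lemma}

\begin{proof}
In this proof $O(\cdot)$ refers to $\|\cdot\|_X$. Recall that $\delta=\varepsilon/\lambda$. If $p=1$, the difference is zero.

If $p=\Phi_{au}\Phi_{ub}$ and $u$ has color $\alpha$, the sum rule gives
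\[ Ep=(1-n_\alpha x^2)^{-1}\Big(G_{ab}-\sum_{s\in T\cap\alpha}G_{as}G_{sb}\Big). \]
Suppose $r=1$. For $i=2$ and $i=1$ we have $E'p=0$, while $Ep$ is $O(k\varepsilon)$ and $O(k\delta)$ respectively. For $i=0$, comparison with the same formula over $T'$ gives $Ep-E'p=O(k\delta^2)$. If instead $r=2$, then $Ep=G_{ab}=E'[Q_0p]$ by \eqref{eq:beta} and the definition of $Q_0$.

It remains to treat $r=2$ and $p$ of degree 2. Let $P=x^4p$ be the corresponding form, and put $M_T(P)=P^\flat-\sum_{s\in T}P(s)$, which is $O(1)$. The sum rule reads
\begin{equation}\label{eq:second}
\big(\kappa+(1-c)x^2\big)Ep=M_T(P)-x^2\sum_\alpha(1-n_\alpha x^2)E_\alpha p .
\end{equation}
The sum is over the $c$ colors of $T$, and $E_\alpha p$ is read as zero when an endpoint has color $\alpha$. In particular,
\begin{equation}\label{eq:approx}
Ep=\kappa^{-1}M_T(P)+O\Big(k\delta^2\big(\|M_T(P)\|_X+\|E_\alpha p\|_X\big)\Big),\qquad\|E_\alpha p\|_X\le2 .
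\end{equation}
Both formulas hold over $T'$ as well, and they allow canceling pairs in $P$.

\emph{The cases $i=4$ and $i=3$.} Here $E'[Q_0p]=0$, and $M_T(P)$ is $O(k\varepsilon)$ and $O(k\delta)$ respectively. So \eqref{eq:approx} suffices.

\emph{The case $i=2$.} Each $P(s)$ has two crossing factors. So does each term of $\kappa^{-1}P^\flat$, except for the term $G_{yy'}G_{ab}$ that occurs when $p=\Phi_{yu}\Phi_{uy'}\Phi_{au}\Phi_{ub}$ with $y,y'\in Y$. That term is exactly $E'[Q_0p]$, and when it is absent $E'[Q_0p]=0$. The difference is thus $O(k\delta^2)$.

For the last two cases we use one observation. Suppose every monomial of $f$ has at least $j$ edges from $u$ to $X$. Taking the constant term at $u$ removes these edges along with their weights, so \eqref{eq:hyp} gives
\begin{equation}\label{eq:gain}
\|E'_\alpha[fp]\|_X\le2\lambda^{-j}\|f\|_X .
\end{equation}

\emph{The case $i=1$.} After conjugating if necessary, write $p=\Phi_{yu}p'$. Put $p_w=\Phi_{wu}p'$ and $P_w=x^4p_w$. Then $E'[Q_0p]=\sum_w\beta_{yw}E'p_w$, and \eqref{eq:beta} gives
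\[ \sum_w\beta_{yw}M_{T'}(P_w)=P^\flat-\sum_{s\in T'}P(s)=M_T(P)+O(k\delta^3). \]
By \eqref{eq:approx} over $T'$, we get $E'[Q_0p]=\kappa^{-1}M_T(P)+O(k^2\delta^3)$. Next, $M_T(P)=O(k\delta)$. A monomial of $Q_\alpha$ that contributes to $E_\alpha p=E'_\alpha[Q_\alpha p]$ has exactly one edge from $u$ to $Y$. Being balanced, it also has an edge from $u$ to $X$, so $E_\alpha p=O(\lambda^{-1})$ by \eqref{eq:gain}. Using \eqref{eq:approx} over $T$, the difference is $O(k^2\delta^3+k\delta^2\lambda^{-1})$.

\emph{The case $i=0$.} Here $E'[Q_0p]=E'p$. Write \eqref{eq:second} over $T$ and over $T'$, using the colors of $T$ in both. This is legitimate because $E'_\alpha=E'$ for a color that does not meet $T'$. Subtracting, we find
\[ Ep-E'p=O\big(k\delta^4+k\delta^2\|E_\alpha p-E'_\alpha p\|_X\big). \]
Let $q_0$ be the part of $Q_\alpha-1$ with no edges at $u$. Let $q_1$ be the part that has edges at $u$, all going to $X$; there are then at least two such edges. The rest of $Q_\alpha-1$ contributes neither to $E'_\alpha[Q_\alpha]$ nor to $E'_\alpha[Q_\alpha p]$. Since $E'_\alpha[Q_\alpha]=1$, we have $q_0=-E'_\alpha q_1$. Hence \eqref{eq:gain} gives
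\[ E_\alpha p-E'_\alpha p=E'_\alpha[q_1p]-E'_\alpha[q_1]\,E'_\alpha[p]=O(\lambda^{-2}). \]
The difference is $O(k\delta^2\lambda^{-2})$, as required.
\end{proof}

\subsection{Completing the induction}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $\Low$ retain the monomials for which $u$ is low. Let $\|\cdot\|'$ be the norm $\|\cdot\|_X$ with the weight of each such monomial multiplied by $\lambda^{2(r-\deg_u\gamma)}$. Suppose $\gamma$ has $i$ edges from $u$ to $Y$, and $e$ non-crossing edges away from $u$. Its new weight is at least $\lambda^{2r-i+e}$, with equality if $u$ is low. Multiplying by a monomial of $\rho'$ leaves $i$ unchanged, so
\begin{equation}\label{eq:mult}
\|\Low(f(\rho'-1))\|'\le\|f\|'\,\|\rho'-1\|_{\{u\}} .
\end{equation}

Take $f=Q-Q_0$. Then $\Low(f\rho')=\sum_p\overline p\,(Ep-E'[Q_0p])$, with $O(k^4)$ terms. By Lemma~\ref{lem:res}, $\|\Low(f\rho')\|'\le Ck^6\varepsilon$. Therefore \eqref{eq:hyp} and \eqref{eq:mult} give
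\[ \|\Low f\|'\le Ck^6\varepsilon+3\eta\big(\|\Low f\|'+3\eta+Ck^2\varepsilon\big). \]
The truncated norms are finite, so $\|\Low f\|'=O(k^6\varepsilon+\eta^2)=O(k^{-4})$. Also $\log Q-(Q-1)$ has norm $O(\eta^2)$. We conclude that, for every $u$ on either side of the cut,
\begin{equation}\label{eq:low}
\|\Low(\psi_S-\psi_{S\setminus\{u\}})\|_X=O(k^{-4}).
\end{equation}

Now consider the coefficient of a monomial $\gamma$ in $\psi_S$. Remove the vertices of degree zero one at a time, arriving at the pattern $S_0$ on the support of $\gamma$. Each removed vertex is low, so each change in the coefficient occurs in the family \eqref{eq:low} for that vertex. If $\gamma$ has a low vertex $u$ in $S_0$, its coefficient in $\psi_{S_0}$ also occurs in \eqref{eq:low}, because $\gamma$ does not appear in $\psi_{S_0\setminus\{u\}}$. If it has none, that coefficient is zero by Proposition~\ref{prop:formal}.

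Each vertex is used at most once in this process. Hence $\|\psi\|_X$ is at most the sum of \eqref{eq:low} over $u\in[k]$. This is $O(k^{-3})\le\eta$, which closes the induction.
\end{proof}

\section{Positivity: Proof of Theorem~\ref{th:cert}}\label{sec:positive}

\subsection{From phases to vectors}

Proposition~\ref{prop:cut}, for cuts with a single vertex on one side, shows that $W_S-W_{S\setminus\{u\}}$ converges absolutely at $x=\delta$. Hence so does $W_S$, for $|S|\le k$. From now on we set $x=\delta$. The $\rho_S$ are then positive probability densities with consistent marginals, and they satisfy \eqref{eq:rules}.

Since $k\delta<1$, the matrix $\bG$ is positive definite for every choice of phases. Define $\nu_S$ by drawing phases from $\rho_S$, and then drawing a tuple uniformly from the $U(\KK^d)$-orbit with Gram matrix $\bG$. Property (C1) is immediate.

For (C2), note that the conditional law of $\bz_u$ given $\bz_T$ is invariant under $U(\bz_T^\perp)$. We may therefore average $P\in\mathcal P_r$ over this group. On the unit sphere, the average is a linear combination of forms of degree at most $r$ over $T$, with coefficients depending on $\bz_T$. For these forms, (C2) follows from \eqref{eq:rules}. It remains to prove (C3).

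\subsection{Reduction to harmonic families}

The form $\sB$ is a bounded Hermitian form on $\bigoplus_{|S|\le t}L^2(\nu_S)$. We denote the norm of this space by $\|f\|$.

\begin{Def}[Harmonic family]\label{def:harm}
A family $f$ is \emph{harmonic} if
\[ \sum_{u\in R}\EE\big[f_{T\cup\{u\}}\,P(\bz_u)\mid\bz_T\big]=0 \]
whenever $|T|<t$, $P\in\mathcal P_r$, and one of the following holds:
\begin{enumerate}
\item[(H0)] $r=0$ and $R$ is a single label outside $T$;
\item[(H1)] $r=1$ and $R=\alpha\setminus T$ for a color $\alpha$;
\item[(H2)] $r=2$ and $R$ is the set of labels whose color does not occur in $T$.
\end{enumerate}
\end{Def}

\noindent
By linearity, the coefficients of $P$ may then be allowed to depend on $\bz_T$.

\begin{Lemma}\label{lem:reduce}
If $\sB(f,f)\ge\frac12\|f\|^2$ for all harmonic $f$, then (C3) holds.
\end{Lemma}

\begin{proof}
For $T,P,R$ as above and a bounded function $g(\bz_T)$, consider the family with entry $gP(\bz_u)$ at $T\cup\{u\}$ for each $u\in R$. Call it a \emph{leading family}. It lies in a single grade, and the harmonic families are those orthogonal to all leading families.

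Adding entries of lower grade turns a leading family into an element of the kernel of $\sB$. For $r=0$, we add $-gP$ at $T$ and use (C1). For $r=1,2$, we add the remaining terms of \eqref{eq:design} multiplied by $g$. The result pairs to zero with any $f_{S'}$, by (C2) applied to $T\cup S'$.

Given any $f$, go through the grades in decreasing order. In each grade, write the current component as a harmonic family, plus a finite sum of leading families, plus an arbitrarily small remainder. Remove the leading families by subtracting elements of the kernel, which otherwise changes only lower grades. Thus, for any $\zeta>0$, we find that $f$ is congruent modulo the kernel to $f^\circ+f^{\rm err}$, with $f^\circ$ harmonic and $\|f^{\rm err}\|\le\zeta$. Consequently
\[ \sB(f,f)\ge\tfrac12\|f^\circ\|^2-2\zeta\|\sB\|\,\|f^\circ\|-\zeta^2\|\sB\|\ge-\zeta^2\big(2\|\sB\|^2+\|\sB\|\big). \]
Letting $\zeta\to0$ proves the lemma.
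\end{proof}

\subsection{Correlations between two sets}

We write a pair of index sets as $A\cup B$ and $A\cup B'$, with $A,B,B'$ disjoint. Juxtaposition of sets denotes their union.

\begin{Prop}\label{prop:corr}
Let $f$ be harmonic, let $A\subseteq\Omega$, and let $1\le h,h'\le t-|A|$. With $\theta=Ck^{13}d^{-1/8}$,
\[ \Bigg|\sum_{\substack{|B|=h,\ |B'|=h'\\ B\cap B'=\emptyset}}\EE\big[\overline{f_{AB}}\,f_{AB'}\big]\Bigg|\le\theta^{h+h'}\Big(\sum_{|B|=h}\|f_{AB}\|^2\Big)^{1/2}\Big(\sum_{|B'|=h'}\|f_{AB'}\|^2\Big)^{1/2}. \]
\end{Prop}

The reason is a comparison of exponents. Each unit of degree at a vertex of $B$ or $B'$ costs about $d^{-1/2}$. Each freely summed vertex or color gains about $d^{1/2}$. Harmonicity removes exactly the terms in which the cost does not exceed the gain.

\subsubsection{Reduction to one representation}

By the Cauchy--Schwarz inequality, it suffices to prove the proposition conditionally on $\bz_A$. In this subsection all expectations and $L^2$ norms are conditional. Let $V=\bz_A^\perp$. The conditional laws, and the conditions of Definition~\ref{def:harm} with $T\supseteq A$, are invariant under $U(V)$.

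Decompose the functions into isotypic components. For an irreducible representation $\tau$ of $U(V)$ with orthonormal basis $(\bm e_i)$, the maps
\[ F_B^{\tau,i}(\bz_B)=\sqrt{\dim\tau}\int_{U(V)}f_{AB}(\bz_A,g^{-1}\bz_B)\,\tau(g)\bm e_i\,dg \]
are equivariant, and their coordinates satisfy the same harmonicity conditions. By the Peter--Weyl theorem, $\EE[\overline{f_{AB}}f_{AB'}]=\sum_{\tau,i}\EE\langle F_B^{\tau,i},F_{B'}^{\tau,i}\rangle$, and likewise for the squared norms. Using Cauchy--Schwarz again, it suffices to prove the bound for one family $F_B=F_B^{\tau,i}$.

Let $\bGa$ be the Gram matrix of the projections of the vectors of $BB'$ to $V$. It is the Schur complement of $\bG_A$ in $\bG$. Multiplying the projected vectors of $B$ by $\bGa_B^{-1/2}$ gives an orthonormal frame $\bY$. Define $\bY'$ in the same way from $B'$. Then
\[ \bZ:=\bY^*\bY'=\bGa_B^{-1/2}\,\bGa_{B,B'}\,\bGa_{B'}^{-1/2}. \]
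By equivariance, $F_B$ is fixed by the stabilizer of $\bY$, and $F_{B'}$ by that of $\bY'$.

We use the $\ell^1$ norm $\|\cdot\|_*$ on Fourier coefficients in the phases, with weight $\lambda^{(e_B(\gamma)+e_{B'}(\gamma))/2}$. An edge within $A$, $B$, or $B'$ has weight $\lambda$. An edge from $A$ to $BB'$ has weight $\sqrt\lambda$, and an edge from $B$ to $B'$ has weight 1. This norm is submultiplicative and dominates the supremum norm.

In this norm, the entries of $\bGa_{B,B'}$ are at most $\delta+2k\delta^2\lambda\le2\delta$. The entries of $\bGa_B-\bm I$ are at most $2\varepsilon$, so the row and column sums of $\bGa_B^{-1/2}$ are at most 2. The same holds for $B'$. Hence
\begin{equation}\label{eq:Z}
\|Z_{bb'}\|_*\le8\delta .
\end{equation}

Let $\ell$ be the order of $\tau$, as defined in Appendix~\ref{app:frames}. If $\ell>20k$, then \eqref{eq:Z} and Lemma~\ref{lem:high} give $|\langle F_B,F_{B'}\rangle|\le Cd^{-2k}|F_B||F_{B'}|$. Summing over $B$ and $B'$ loses a factor of at most $(md)^{(h+h')/2}$. Since $h+h'\le k$, this proves the bound. We may thus assume that $\ell\le20k$, and regard the $F_B$ as traceless tensors of order $\ell$ over $V$.

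\subsubsection{Expansion of the kernel}

For $\sigma\in B^\ell$, let $\bz_\sigma$ be the corresponding tensor product of vectors, conjugated in the conjugate slots. Put $\mu_{B,\sigma}=\langle\bz_\sigma,F_B\rangle$. This is invariant under $U(V)$, so it is a function of the phases on $AB$. Also $|\mu_{B,\sigma}|\le|F_B|$. By Lemma~\ref{lem:lowrep},
\begin{equation}\label{eq:kernel}
\EE\langle F_B,F_{B'}\rangle=\int\sum_{\sigma,\sigma'}\overline{\mu_{B,\sigma}}\;\sK_{\sigma\sigma'}\;\mu_{B',\sigma'}\;\frac{\rho_{AB}}{\rho_A}\,\frac{\rho_{AB'}}{\rho_A},
\end{equation}
where the integral is over the phases not within $A$, and
\[ \sK=\frac{\rho_{ABB'}\,\rho_A}{\rho_{AB}\,\rho_{AB'}}\cdot(\bGa_B^{-1/2})^{\otimes\ell}\,\bN_h^{-1}\,\bN(\bZ)\,\bN_{h'}^{-1}\,(\bGa_{B'}^{-1/2})^{\otimes\ell}. \]
The tensor powers are again conjugated in the conjugate slots.

For the cut with one side $B$, the logarithm of the ratio of densities is $\psi_{ABB'}-\psi_{AB}$. For the cut with one side $B'$, it is $\psi_{ABB'}-\psi_{AB'}$. By Proposition~\ref{prop:cut} the ratio has norm at most 2 for both cuts, and hence also for the geometric mean of their weights. By \eqref{eq:Z} and Lemma~\ref{lem:lowrep}, each entry of $\bN(\bZ)$ has norm at most $(Ck\delta)^\ell$. Each tensor index takes at most $t^\ell$ values, so
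\[ \sum_{\sigma,\sigma'}\|\sK_{\sigma\sigma'}\|_*\le8\,(Ck^5\delta)^\ell\le8\lambda^{-\ell}. \]

In \eqref{eq:kernel}, only $\sK$ depends on the edges between $B$ and $B'$. We may therefore discard the monomials that contain such an edge. For a remaining \emph{term} $(\sigma,\sigma',\gamma)$, define the \emph{total degree} of a vertex $b\in BB'$ as $\deg_b\gamma$ plus half the number of its occurrences in $\sigma$ or $\sigma'$. Let $\Delta$ be the sum of the total degrees. The weight of $\gamma$ is at least $\lambda^{\Delta-\ell}$, so
\begin{equation}\label{eq:cost}
\sum_{\text{terms}}|\text{coefficient}|\,\lambda^{\Delta}\le8 .
\end{equation}

Write $\gamma=\gamma_A\gamma_B\gamma_{B'}$, where $\gamma_B$ and $\gamma_{B'}$ collect the edges that meet $B$ and $B'$. The contribution of the term to \eqref{eq:kernel} is its coefficient times
\begin{equation}\label{eq:term}
\gamma_A\cdot\EE\big[\overline{\mu_{B,\sigma}}\,\gamma_B\big]\cdot\EE\big[\mu_{B',\sigma'}\,\gamma_{B'}\big],
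\end{equation}
which has modulus at most $\|F_B\|\,\|F_{B'}\|$.

The densities are invariant under a change of phase of any one vector, and the other factors of $\sK$ are equivariant. Also $\Phi_{uv}=\sqrt d\,\langle\bz_u,\bz_v\rangle$. It follows that each total degree is an integer. Moreover, if $b$ has total degree $r$, then apart from $F$ the vector $\bz_b$ enters \eqref{eq:term} only through polynomials in $\mathcal P_r$.

\subsubsection{Summation over labels}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
We sum over $B$ and $B'$ as ordered tuples of distinct labels outside $A$. The bound for tuples implies the bound for sets. The \emph{type} of $B$ records which of its positions share a color with one another or with given vertices of $A$. There are at most $k^{h+h'}$ pairs of types, and we fix one. A color class of $B$ or $B'$ is \emph{new} if its color does not occur in $A$.

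Allow $B$ and $B'$ to intersect, and set the kernel to zero when they do. The kernel then depends only on the set $M(B,B')$ of \emph{coincidences}. These are the pairs of positions with the same label, and the pairs of new classes with the same color. Thus $M(B,B')$ consists of two partial matchings.

For any two such partial matchings $M$, let $\sK(M)$ be zero if $M$ matches two positions. Otherwise let it be the kernel of the pattern in which the matched classes are merged. By inclusion--exclusion,
\[ \sK(M(B,B'))=\sum_{M\subseteq M(B,B')}\widetilde\sK(M),\qquad\widetilde\sK(M):=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}\sK(M'). \]
There are at most $k^{2h}$ choices of $M$, and each $\widetilde\sK(M)$ satisfies \eqref{eq:cost} with $8\cdot4^h$ in place of 8.

Fix $M$ and a term of $\widetilde\sK(M)$. We sum \eqref{eq:term} over all pairs with $M(B,B')\supseteq M$, so that no other coincidence is either required or forbidden. Call a position \emph{free} if $M$ does not match it. Call a new class \emph{free} if $M$ matches neither the class nor any of its positions. The sum vanishes in each of the following cases.
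\begin{itemize}
\item Some position has total degree 0. Then \eqref{eq:term} is zero by (H0).
\item A free position has total degree 1. Fix its color and all other labels, and apply (H1).
\item A free class consists of one position of total degree 2. Fix all other labels, and apply (H2).
\end{itemize}

In every other case $\Delta\ge h+h'$. Let $\phi$ and $\phi'$ be the numbers of free positions plus free classes in $B$ and in $B'$. We claim that
\[ \phi+\phi'\le\tfrac34\Delta. \]
A free class with one position contributes 2 to the left side and at least 3 to $\Delta$. A free class with $j\ge2$ positions contributes $j+1$ and at least $2j$. Any other free position contributes 1 and at least 2. This proves the claim.

Each $B$ is paired with at most $(d+1)^{\phi'}$ tuples $B'$, and each $B'$ with at most $(d+1)^{\phi}$ tuples $B$. By Cauchy--Schwarz, the sum of \eqref{eq:term} has modulus at most
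\[ (d+1)^{3\Delta/8}\Big(\sum_B\|F_B\|^2\Big)^{1/2}\Big(\sum_{B'}\|F_{B'}\|^2\Big)^{1/2}. \]
Now sum over terms using \eqref{eq:cost}, and then over $M$ and the types. Since $(d+1)^{3/8}<\lambda$, the resulting factor is at most
\[ k^{h+h'}\cdot k^{2h}\cdot8\cdot4^h\cdot\big((d+1)^{3/8}/\lambda\big)^{h+h'}\le\theta^{h+h'}. \qedhere \]
\end{proof}

\subsection{Final estimate}

\begin{proof}[Proof of Theorem~\ref{th:cert}]
Let $f$ be harmonic. The terms of $\sB(f,f)$ with $S=S'$ sum to $\|f\|^2$. Those in which one set strictly contains the other vanish by (H0). To the remaining terms we apply Proposition~\ref{prop:corr} with $A=S\cap S'$. We have $\sum_A\sum_{|B|=h}\|f_{AB}\|^2\le t^h\|f\|^2$, so Cauchy--Schwarz in $A$ gives
\[ \big|\sB(f,f)-\|f\|^2\big|\le\sum_{h,h'\ge1}(\theta\sqrt t)^{h+h'}\,\|f\|^2 . \]
By \eqref{eq:param}, $\theta\sqrt t=O(d^{13.5/120-1/8})=O(d^{-1/80})$. For large $d$ the right side is at most $\frac12\|f\|^2$, and Lemma~\ref{lem:reduce} gives (C3).
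\end{proof}

\appendix

\section{Representation theory of pairs of frames}\label{app:frames}

Let $V$ have dimension $d'$, where $d-t\le d'\le d$. A \emph{tensor of order $\ell$} is an element of $V^{\otimes\ell_1}\otimes\overline V^{\otimes\ell_2}$ with $\ell_1+\ell_2=\ell$. Over $\RR$ we complexify and take $\ell_2=0$. A tensor is \emph{traceless} if all of its contractions vanish. The \emph{order} of an irreducible representation $\tau$ of $U(V)$ is the least order of a tensor space in which it occurs. By minimality, a copy of $\tau$ in that space consists of traceless tensors.

Throughout, $\bY$ and $\bY'$ are orthonormal frames in $V$ of sizes $h,h'\le t$, and $\bZ=\bY^*\bY'$. The vectors $\bv$ and $\bv'$ of $\tau$ are fixed by $U(\bY^\perp)$ and $U(\bY'^\perp)$ respectively.

\subsection{Representations of low order}

For $\sigma\in[h]^\ell$, let $\bm y_\sigma$ be the corresponding tensor product of columns of $\bY$, and define $\bm y'_{\sigma'}$ similarly. Let $\bm\Pi$ be the orthogonal projection to traceless tensors. Put $\bN(\bZ)_{\sigma\sigma'}=\langle\bm y_\sigma,\bm\Pi\bm y'_{\sigma'}\rangle$ and $\bN_h=\bN(\bm I_h)$.

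\begin{Lemma}\label{lem:lowrep}
Suppose $\tau$ has order $\ell\le20k$. Each entry of $\bN(\bZ)$ is a polynomial in the entries of $\bZ$ and $\overline\bZ$, with terms of degrees $\ell-2j$ for $j\ge0$. The absolute values of the coefficients of degree $\ell-2j$ sum to at most $(2\ell^2/d')^j$. Moreover $\|\bN_h^{-1}\|\le2$, and
\[ \langle\bv,\bv'\rangle=\sum_{\sigma,\sigma'}\overline{\langle\bm y_\sigma,\bv\rangle}\,\big(\bN_h^{-1}\bN(\bZ)\bN_{h'}^{-1}\big)_{\sigma\sigma'}\,\langle\bm y'_{\sigma'},\bv'\rangle . \]
\end{Lemma}

\begin{proof}
We use the fundamental theorems of invariant theory \cite{GW}. Invariant tensors are spanned by products of metric tensors. Since $d'\ge2\ell$, the equivariant operators have a basis of Brauer diagrams, which are walled when $\KK=\CC$. Such a diagram is a pairing of the $\ell$ input slots and $\ell$ output slots. A \emph{cap} is a pair of output slots.

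Let $e_{ab}$ contract slots $a$ and $b$, and then insert the metric tensor in them. These operators are positive semidefinite, and $\bm\Pi$ projects to the kernel of their sum. Hence $\bm\Pi=\sum_Dc_DD$ is the identity plus a combination of diagrams with caps, and $e_{ab}\bm\Pi=0$.

If $D'$ has the cap $ab$, then $e_{ab}D'=d'D'$. Otherwise $e_{ab}D'$ is a single diagram, with the same number of caps as $D'$ or one more. Thus, for $D$ with the cap $ab$,
\[ d'c_D=-\sum_{D'\ne D:\ e_{ab}D'=D}c_{D'}. \]
Let $s_j$ be the sum of $|c_D|$ over the diagrams with $j$ caps. Then $s_0=1$ and $d's_j\le\ell^2(s_j+s_{j-1})$, so $s_j\le(2\ell^2/d')^j$. For a diagram with $j$ caps, $\langle\bm y_\sigma,D\bm y'_{\sigma'}\rangle$ is either zero or a product of $\ell-2j$ entries of $\bZ$ and $\overline\bZ$. This proves the claims about coefficients. Compressed to tensors over the span of $\bY$, such a diagram has norm $h^j$. So $\|\bN_h-\bm I\|\le\sum_{j\ge1}s_jt^j\le1/2$.

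Finally, $\bv$ is a combination of products of columns of $\bY$ and metric tensors of $\bY^\perp$. The metric tensor of $\bY^\perp$ is that of $V$ minus that of the span of $\bY$, and $\bm\Pi$ annihilates any product containing the metric tensor of $V$. Hence $\bv=\bm\Pi\bv=\bm\Pi\sum_\sigma w_\sigma\bm y_\sigma$ for some vector $\bm w$, and similarly for $\bv'$. Then $\langle\bm y_\sigma,\bv\rangle=(\bN_h\bm w)_\sigma$ and $\langle\bv,\bv'\rangle=\bm w^*\bN(\bZ)\bm w'$, which gives the formula.
\end{proof}

\subsection{Representations of high order}

We use the law of a corner of a Haar matrix \cite{Col,Eat}. If $\bY_1$ and $\bY_2$ are independent uniform $h$-frames in dimension $n\ge2h$, then $\bXi=\bY_1^*\bY_2$ has density proportional to $\det(\bm I-\bXi^*\bXi)^{\kappa(n-2h+1)-1}$ on the set of contractions.

\begin{Lemma}\label{lem:high}
If $\tau$ has order greater than $20k$ and $\|\bZ\|\le d^{-0.45}$, then $|\langle\bv,\bv'\rangle|\le Cd^{-2k}|\bv||\bv'|$.
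\end{Lemma}

\begin{proof}
Fix a non-zero vector $\bm w$ of $\tau$. Define functions on frames by $\varphi(g\bY)=\langle\tau(g)\bv,\bm w\rangle$ and $\varphi'(g\bY')=\langle\tau(g)\bv',\bm w\rangle$. By Schur orthogonality, for uniform $g$ their normalized correlation has modulus $|\langle\bv,\bv'\rangle|/(|\bv||\bv'|)$. By the assumption on the order, $\varphi$ is orthogonal to all polynomials of degree at most $20k$.

Now let $(\bY,\bY')$ be a uniformly random pair with $\bY^*\bY'=\bZ$, and let $\mathcal M$ be the conditional expectation from functions of $\bY$ to functions of $\bY'$. It suffices to show that $\langle\varphi,\mathcal M^*\mathcal M\varphi\rangle\le Cd^{-4k}\|\varphi\|^2$.

The operator $\mathcal M^*\mathcal M$ describes two copies $\bY,\bY''$ that are independent given $\bY'$. With $\bm R=(\bm I-\bZ\bZ^*)^{1/2}$, their overlap is
\[ \bXi=\bY^*\bY''=\bZ\bZ^*+\bm R\,\bY_1^*\bY_2\,\bm R, \]
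where $\bY_1,\bY_2$ are independent uniform frames in $\bY'^\perp$. An invariant law on pairs of frames is determined by the law of the overlap. So the kernel of $\mathcal M^*\mathcal M$, relative to independent uniform frames, is
\[ J(\bXi)=c_0\,\frac{\det(\bm I-\widetilde\bXi^*\widetilde\bXi)^{e-\kappa h'}}{\det(\bm I-\bXi^*\bXi)^{e}},\qquad\widetilde\bXi=\bm R^{-1}(\bXi-\bZ\bZ^*)\bm R^{-1}, \]
on the set where $\widetilde\bXi$ is a contraction, and zero elsewhere. Here $e=\kappa(d'-2h+1)-1$, and $c_0$ is a normalizing constant.

Treat $\bXi$ and $\bXi^*$ as independent complex matrices of norm at most $d^{-1/5}$. On this domain $\|\widetilde\bXi-\bXi\|=O(d^{-0.9})$, and likewise for the starred matrices. Thus $J$ is analytic there, and
\[ |\log(J/c_0)|=O\big(t\,d\cdot d^{-0.9}d^{-0.2}+t^2d^{-0.4}\big)=o(1). \]
By concentration on the sphere, applied to each entry, the event $\|\bXi\|\le d^{-2/5}$ fails with probability at most $\exp(-d^{1/10})$ under either law on pairs. In particular $c_0=1+o(1)$.

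By Cauchy's estimate, the homogeneous part of $J$ of degree $j$ is bounded by $C(d^{1/5}\|\bXi\|)^j$. Let $J_0$ be the Taylor polynomial of $J$ of degree $20k$. Then $|J-J_0|\le Cd^{-4k}$ on the event above, and $|J_0|\le Cd^{4k}$ everywhere. Since $k\log d=o(d^{1/10})$, the mean of $|J-J_0|$ over independent frames is $O(d^{-4k})$. By invariance, this mean is unchanged when either frame is held fixed. The Schur test therefore bounds the operator with kernel $J-J_0$ by $O(d^{-4k})$. The operator with kernel $J_0$ annihilates $\varphi$, which completes the proof.
\end{proof}

\end{document}
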